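# Quantization with Exactly $k$ Centers: Explicit Formula, Information and Low-rank Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of $k$-means, of $k$-median, or of a fixed-length lossy code is the quantization error of a probability measure. Explicit estimates of this error are typically asymptotic, or valid only after multiplying $k$ by a constant. This is a serious loss for clustered data, where a single center can change the error by an arbitrary factor. We show that the loss can be removed. For every measure with a finite $p$-th moment on a Polish metric space and every $k$, the $L^p$ quantization error equals an explicit functional of the masses of balls, up to a factor depending only on $p$. It also equals, up to such a factor, the distortion-rate function in which mutual information is replaced by $\chi^2$-information. In both results the optimal factor has order $p/\log p$, and no other order of Rényi divergence can be used. Approaching the $\chi^2$ distortion within a factor $1+\varepsilon$ takes $\Theta_p(k/\varepsilon^p)$ centers in the worst case. As a consequence, quadratically constrained optimal transport is a constant-factor convex relaxation of low-rank optimal transport.

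## 1 Introduction

Clustering, vector quantization and discrete representation learning all summarize a distribution by $k$ points. The smallest error that can be achieved, called the quantization error, is the value of a non-convex problem. Can it be read off the distribution directly, up to a constant independent of the space, of the measure and of $k$? It matters here that $k$ is kept exact. On well-clustered data, the errors with $k-1$ and $k$ centers differ by an arbitrarily large factor, and this drop is a standard definition of clusterability (Ostrovsky et al., 2012).

**Geometric estimates.** Zador's theorem gives the asymptotic error for densities on $\mathbb R^d$ (Graf and Luschgy, 2000). The upper quantization dimension is known for all compactly supported measures on $\mathbb R^d$ (Kesseböhmer et al., 2023), and asymptotic rates for Gaussian measures are linked to small-ball probabilities (Dereich et al., 2003). The closest non-asymptotic result is due to Bădoiu et al. (2005). They show that the sum of the local radii of Mettu and Plaxton (2003) approximates the cost of facility location. Their constant also multiplies the price of the facilities, so for quantization it only compares $k$ centers with $O(k)$ centers.

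**Information-theoretic and convex estimates.** Mutual information describes one-shot variable-length coding up to a logarithmic overhead (Li and El Gamal, 2018). For fixed-length codes, general non-asymptotic achievability and converse bounds are available, but they do not match at a given codebook size (Kostina and Verdú, 2012). On finite spaces, one convex surrogate is known to be accurate at exactly $k$ centers: the facility-location linear program (Charikar et al., 2002; Jain and Vazirani, 2001; Ahmadian et al., 2017). It is a global optimization problem, and its constraint $\sum_y\max_x P(y|x)\le k$ bounds the maximal leakage of the encoder (Issa et al., 2020), which is a worst-case quantity. To our knowledge, it was open whether an explicit local formula, or a second moment of the encoder, is enough.

**Our Contributions.** We answer both questions positively. *(i)* We give a formula for the quantization error that depends only on the masses of balls and holds, up to a factor depending on the exponent $p$, for all measures and all $k$. *(ii)* We prove a one-shot coding theorem for $\chi^2$-information with no overhead in rate. *(iii)* We determine the overhead needed to bring the distortion factor down to $1+\varepsilon$. *(iv)* We show that our factor $p/\log p$ has the optimal order, and that every other order of Rényi divergence fails. *(v)* We deduce that constraining the nonnegative rank, the ordinary rank or the $L^2$ norm of a coupling gives equivalent transport costs.

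**Notations.** Throughout, $(\mathcal X,d)$ is a complete separable metric space, $B(x,t)$ is a closed ball, $p\in[1,\infty)$, and $k,m$ are positive integers. The set $\mathcal P_p(\mathcal X)$ consists of the Borel probability measures with a finite $p$-th moment, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We set
$$T_p:=\min\{T\in\mathbb N:\ (T/2)^T\ge 2^p\},\qquad C_p:=108\,T_p .$$
Thus $T_p\le4$ for $p\le4$, and $T_p\sim p/\log_2p$ as $p\to\infty$.

## 2 Background on Quantization

The quantization error of $\mu\in\mathcal P_p(\mathcal X)$ is
$$e_{k,p}(\mu):=\inf_{S\subset\mathcal X,\ 1\le|S|\le k}\Big(\int d(x,S)^p\,d\mu(x)\Big)^{1/p}.$$
The cases $p=1$ and $p=2$ are $k$-median and $k$-means. Kernel $k$-means is covered by taking $\mathcal X$ to be the feature space. We compare $e_{k,p}$ with two quantities. The first is built on the radius of Mettu and Plaxton (2003).

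**Definition 1.** For $\lambda>0$ and $x\in\mathcal X$, let $r_\lambda(x)$ be the unique $r>0$ such that $\int (r^p-d(x,y)^p)_+\,d\mu(y)=\lambda$. We define
$$R_{k,p}(\mu)^p:=\sup_{\lambda>0}\Big\{\int r_\lambda(x)^p\,d\mu(x)-\lambda k\Big\}.$$

No centers or assignments appear in this definition, and the only optimization is over one scalar. Appendix A collects its elementary properties.

For the second quantity, let $(X,Y)$ be a random pair whose law has density $z$ with respect to $P_X\otimes P_Y$. Put
$$N(X;Y):=\iint z^2\,dP_X\,dP_Y=1+\chi^2(P_{XY}\,\|\,P_X\otimes P_Y),$$
and $N(X;Y):=\infty$ if there is no density. By the data-processing inequality, $N$ cannot increase when a Markov kernel is applied to either variable. If $Y$ is discrete, then
$$N(X;Y)=\sum_{y:\,P(y)>0}\frac{\mathbb E[P(y|X)^2]}{\mathbb E[P(y|X)]}.\tag{1}$$
Each term is at most $\sup_xP(y|x)\le 1$. Hence $N$ is at most the number of values of $Y$, and it can be read as an effective number of clusters of a soft assignment.

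**Definition 2.** The $\chi^2$ distortion-rate function of $\mu$ is
$$D_{k,p}(\mu):=\inf\{\|d(X,Y)\|_p:\ X\sim\mu,\ Y\in\mathcal X,\ N(X;Y)\le k\}.$$

We will treat both quantities through a common relaxation. A *$\mu$-kernel* is a measurable function $z:\mathcal X^2\to[0,\infty)$ with $\int z(x,y)\,d\mu(y)=1$ for $\mu$-almost every $x$. We write
$$\operatorname{cost}(z):=\iint d(x,y)^p z(x,y)\,d\mu(x)d\mu(y),\qquad \|z\|^2:=\iint z^2\,d\mu\,d\mu .$$
A partition into $k$ cells $V_j$ of positive mass gives the kernel $\sum_j\mathbf 1_{V_j\times V_j}/\mu(V_j)$, whose squared norm is exactly $k$. This is the representation of a clustering as a rank-$k$ coupling of $\mu$ with itself (Scetbon and Cuturi, 2022). A general $\mu$-kernel need not be symmetric, and its rank and second marginal are unconstrained.

## 3 An Explicit Formula for the Quantization Error

Our main tool states that no kernel of squared norm at most $k$ is much cheaper than the best $k$ centers. The proof is in Appendix B.1.

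**Proposition 1.** *Let $\mu\in\mathcal P_p(\mathcal X)$ satisfy $e_{k,p}(\mu)>0$. There exists $\lambda>0$ such that every $\mu$-kernel $z$ satisfies*
$$e_{k,p}(\mu)^p\le C_p^p\,\Big[\operatorname{cost}(z)+\lambda\big(\|z\|^2-k\big)\Big].$$

To prove it, we select well-separated balls and charge the price $\lambda$ of one center to the local contribution of each ball to $\operatorname{cost}(z)+\lambda\|z\|^2$. A standard packing argument recovers only a fraction of that price, which would inflate $k$. We recover all of it by following, from each ball, a path along which the local radius decreases. If the path stops early, its endpoint lies in a region that pays the full price. Otherwise it crosses $T_p$ disjoint balls, which together pay twice the price.

Applying Proposition 1 to the kernel that is uniform on $B(x,r_\lambda(x))$ gives our first characterization (Appendix B.2).

**Proposition 2.** *For every $\mu\in\mathcal P_p(\mathcal X)$ and every $k\ge1$,*
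$$\tfrac12\,R_{k,p}(\mu)\le e_{k,p}(\mu)\le C_p\,R_{k,p}(\mu).$$

**Remark 1.** The radius $r_\lambda(x)$ depends only on the function $t\mapsto\mu(B(x,t))$. The law of this function under $x\sim\mu$ therefore determines the whole sequence $(e_{k,p}(\mu))_{k\ge1}$ within a factor $2C_p$, including the location of its large drops. No information on how different balls overlap is needed.

**Remark 2.** When $p=2$ and $\mu$ is uniform on $n$ points, $nR_{k,2}^2$ is the dual value of the "$k$-means LP" of Awasthi et al. (2015), whose constraints are $Z_{ij}\le Z_{ii}$. They show that this program can fail to recover even disjoint clusters. Proposition 2 shows that its integrality gap is nevertheless bounded by a universal constant.

## 4 Quantization and $\chi^2$-Information

### 4.1 A Coding Theorem without Overhead

The next result replaces any soft assignment with $k$ effective clusters by $k$ actual centers. It is proved in Appendix B.3.

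**Proposition 3.** *For every $\mu\in\mathcal P_p(\mathcal X)$ and every $k\ge1$,*
$$D_{k,p}(\mu)\le e_{k,p}(\mu)\le 2C_p\,D_{k,p}(\mu).$$

By (1), the constraint $N(X;Y)\le k$ is weaker than that of the facility-location program. The difference is unbounded: Appendix B.4 contains encoders with $N(X;Y)\le2$ and arbitrarily large $\sum_y\max_xP(y|x)$.

The same argument applies to the alignment loss of contrastive learning (Wang and Isola, 2020), where $U$ and $U'$ are two views of one example.

**Corollary 1.** *Let $U,U'$ have the same law, with $N(U;U')\le k$. For every measurable map $f$ such that $f(U)$ has a law $\mu\in\mathcal P_p(\mathcal X)$,*
$$e_{k,p}(\mu)\le C_p\,\|d(f(U),f(U'))\|_p .$$

Every well-aligned representation is thus close to one taking $k$ values, whatever its dimension. If $(U,U')$ is a stationary step of a finite reversible Markov chain, $N(U;U')$ is the sum of the squared eigenvalues. A related result of Kwok et al. (2013) approximates real-valued functions by $O(k)$ steps using the $k$-th eigenvalue.

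### 4.2 The Price of Near-optimal Distortion

With more centers, the factor in Proposition 3 tends to one. We determine the worst-case rate of this convergence in Appendix B.4.

**Proposition 4.** *Let $K_p:=2p(2C_p)^p$. For every $\mu\in\mathcal P_p(\mathcal X)$ and all $m\ge k\ge1$,*
$$e_{m,p}(\mu)^p\le\Big(1+K_p\,(k/m)^{1/p}\Big)D_{k,p}(\mu)^p .$$
*Conversely, for all $m\ge k\ge2$ there is a measure $\mu$ on a finite metric space such that $e_{m,p}(\mu)>0$ and*
$$e_{m,p}(\mu)^p\ge\Big(1+\tfrac1{16}(k/m)^{1/p}\Big)D_{k,p}(\mu)^p .$$

In coding terms, $p\log_2(1/\varepsilon)+O_p(1)$ additional bits are sufficient, and in the worst case necessary, to achieve the $\chi^2$ distortion within a factor $1+\varepsilon$.

## 5 Optimality of the Characterizations

The growth of $C_p$ cannot be improved, even with two centers on the real line (Appendix B.5).

**Proposition 5.** *As $p\to\infty$, there are finitely supported measures $\mu_p$ on $\mathbb R$ with*
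$$R_{2,p}(\mu_p)\le1,\qquad D_{2,p}(\mu_p)\le1,\qquad e_{2,p}(\mu_p)\ge\Big(\frac1{32}-o(1)\Big)\frac p{\log_2p}.$$

Next, $\log N(X;Y)$ is the Rényi divergence of order $2$ between $P_{XY}$ and $P_X\otimes P_Y$. For $\alpha\in(0,\infty)$, define $D^{(\alpha)}_{k,p}$ as in Definition 2, requiring instead that the divergence of order $\alpha$ be at most $\log k$. The case $\alpha=1$ is Shannon's distortion-rate function. Only $\alpha=2$ characterizes quantization (Appendix B.6).

**Proposition 6.** *If $\alpha<2$, then for every $m$ there is a measure $\mu$ on $\mathbb R$ with $D^{(\alpha)}_{2,p}(\mu)=0<e_{m,p}(\mu)$. If $\alpha>2$, there is a measure $\mu$ on $\mathbb R$ with $e_{2,p}(\mu)=0<D^{(\alpha)}_{2,p}(\mu)$.*

## 6 Low-rank and Quadratically Constrained Transport

Let $\mu,\nu\in\mathcal P_p(\mathcal X)$, and let $W_p(\mu,\nu)$ be the infimum of $\|d(X,Y)\|_p$ over their couplings. Restricting this infimum to mixtures of at most $k$ product measures defines the low-rank transport cost $\mathrm{LOT}_{k,p}$ (Forrow et al., 2019; Scetbon et al., 2021). Restricting it to couplings with $N(X;Y)\le k$ defines $\mathrm{QOT}_{k,p}$. This second problem is convex, and it is the constrained form of quadratically regularized transport (Blondel et al., 2018).

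Quantization is known to give upper bounds on regularized transport (Eckstein and Nutz, 2022), and clustering gives approximation algorithms for low-rank transport (Schmidt et al., 2026). Proposition 3 supplies a lower bound on the convex problem for arbitrary marginals (Appendix B.7).

**Proposition 7.** *For all $\mu,\nu\in\mathcal P_p(\mathcal X)$ and $k\ge1$,*
$$\mathrm{QOT}_{k,p}(\mu,\nu)\le\mathrm{LOT}_{k,p}(\mu,\nu)\le W_p(\mu,\nu)+2e_{k,p}(\mu)\le(1+4C_p)\,\mathrm{QOT}_{k,p}(\mu,\nu).$$

A nonnegative matrix of rank three can have arbitrarily large nonnegative rank (Beasley and Laffey, 2009). For transport costs, however, the two notions are equivalent.

**Corollary 2.** *Let $\mu,\nu$ be finitely supported, and let $(X,Y)$ be a coupling whose probability matrix has ordinary rank at most $k$. Then $\mathrm{LOT}_{k,p}(\mu,\nu)\le(1+4C_p)\|d(X,Y)\|_p$.*

**Conclusion.** The quantization error with exactly $k$ centers is determined, up to a factor of optimal order $p/\log p$, both by the masses of balls and by $\chi^2$-information. Our numerical constants are large, and we have not tried to optimize them. Two questions remain: the best constants for $p\in\{1,2\}$, and whether the rate in Proposition 4 improves in Hilbert spaces.

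# Supplementary materials

We write $c(S):=\int d(x,S)^p\,d\mu(x)$ and $E_m:=e_{m,p}(\mu)^p$. Note that $E_m\to0$: take the first $m$ points of a dense sequence and use dominated convergence.

## A On the Definition of $R_{k,p}$

The function $r\mapsto\int(r^p-d(x,y)^p)_+\,d\mu(y)$ is continuous, vanishes at $0$, tends to infinity, and is strictly increasing once positive. Hence $r_\lambda(x)$ is well defined, and $\mu(B(x,r_\lambda(x)))>0$. The same integral is continuous in $x$, so the sublevel sets of $r_\lambda$ are closed and $r_\lambda$ is measurable. Letting $\lambda\to0$ shows that the supremum in Definition 1 is nonnegative.

For a Borel set $V$ of positive mass, we have $\lambda\ge\int_V(r_\lambda(x)^p-d(x,y)^p)\,d\mu(y)$. Equivalently,
$$r_\lambda(x)^p\le\frac{\lambda+\int_Vd(x,y)^p\,d\mu(y)}{\mu(V)},\quad\text{with equality for }V=B(x,r_\lambda(x)).\tag{2}$$
If $\mu$ has $n$ atoms, each map $\lambda\mapsto r_\lambda(x)^p$ is therefore concave and piecewise affine with at most $n$ pieces. Sorting all the breakpoints computes $R_{k,p}^p$ from the matrix of costs in $O(n^2\log n)$ operations.

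## B Proofs

### B.1 Proof of Proposition 1

Write $T=T_p$ and $M:=4(9T)^p$. We first prove a penalized inequality in which the price $\lambda$ of a center is preserved exactly. This strategy is due to Jain and Vazirani (2001). Archer et al. (2003) applied it to the Mettu–Plaxton algorithm, with the facility-location program as the benchmark. Here the benchmark is an arbitrary kernel.

**Lemma 1.** *Let $\mu$ be finitely supported, let $z$ be a $\mu$-kernel, and let $\lambda>0$. There is a nonempty set $S\subset\operatorname{supp}\mu$ such that*
$$c(S)/M+\lambda|S|\le\operatorname{cost}(z)+\lambda\|z\|^2 .$$

*Proof.* All points and balls are taken in $\operatorname{supp}\mu$. Set
$$h(x):=\int\big(d(x,y)^pz(x,y)+\lambda z(x,y)^2\big)\,d\mu(y),$$
so that the right-hand side of the lemma is $\int h\,d\mu$.

*Step 1: pointwise bounds.* For $a,b,u\ge0$ we have
$$(a-b)u-\lambda u^2\le\frac{(a-b)_+^2}{4\lambda}\le\frac{a(a-b)_+}{4\lambda}.$$
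Take $a=t^p$, $b=d(x,y)^p$ and $u=z(x,y)$, and integrate in $y$. For every $t>0$, this gives
$$h(x)\ge t^p-\frac{t^p}{4\lambda}\int\big(t^p-d(x,y)^p\big)_+\,d\mu(y).\tag{3}$$
Define
$$\rho(x):=\min\{t>0:\ t^p\mu(B(x,t))\ge2\lambda\},$$
where the minimum exists by right-continuity. Letting $t\uparrow\rho(x)$ shows that $\rho(x)^p\,\mu\{y:d(x,y)<\rho(x)\}\le2\lambda$. At $t=\rho(x)$ the integral in (3) is therefore at most $2\lambda$, and
$$h(x)\ge\rho(x)^p/2 .\tag{4}$$

*Step 2: separated balls.* As in Mettu and Plaxton (2003), scan the points in nondecreasing order of $\rho$. Keep $x$ if no previously kept point is within distance $6T\rho(x)$ of it. Let $S_0$ be the set of kept points, and put $A_s:=B(s,3T\rho(s))$ for $s\in S_0$.

Distinct $s,s'\in S_0$ satisfy $d(s,s')>6T\max(\rho(s),\rho(s'))$, so the sets $A_s$ are disjoint. Moreover, every $x$ has a point $s(x)\in S_0$ with
$$\rho(s(x))\le\rho(x),\qquad d(x,s(x))\le6T\rho(x).$$
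We also have
$$\rho(x)\ge\rho(s)/2\qquad\text{for all }x\in A_s.\tag{5}$$
This is clear if $\rho(x)\ge\rho(s)$. Otherwise $s(x)\ne s$, and it follows from $6T\rho(s)<d(s,s(x))\le3T\rho(s)+6T\rho(x)$.

The set $S$ will consist of one point $c_s\in A_s$ for each $s\in S_0$. Whatever the choice of these points, $d(x,S)\le9T\rho(x)$, so (4) gives
$$d(x,S)^p\le2(9T)^p\,h(x)\qquad\text{for all }x.\tag{6}$$
It suffices to choose each $c_s$ so that
$$\int_{A_s}d(x,S)^p\,d\mu(x)\le M\Big(\int_{A_s}h\,d\mu-\lambda\Big).\tag{7}$$
Indeed, summing (7) over $s$ and using (6) outside $\bigcup_sA_s$ proves the lemma.

*Step 3: a descending path.* Fix $s\in S_0$ and put $x_0=s$. Given $x_i$, let $B_i:=B(x_i,\rho(x_i))$. If $\rho\ge\rho(x_i)$ on $B_i$, stop. Otherwise let $x_{i+1}$ minimize $\rho$ on $B_i$.

The radii strictly decrease, so the path stops at some $x_n$. Put $x_{n+1}:=x_n$ and $q_i:=\rho(x_{i+1})/\rho(x_i)\le1$. Every step has length at most $\rho(s)$. By (4) and the definition of $\rho(x_i)$,
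$$\int_{B_i}h\,d\mu\ge\frac{\rho(x_{i+1})^p}2\cdot\frac{2\lambda}{\rho(x_i)^p}=\lambda q_i^p,\qquad0\le i\le n.\tag{8}$$

*Step 4: the case $d(s,x_n)\ge3(T-1)\rho(s)$.* For $j=0,\dots,T-1$, let $i_j$ be the first index with $d(s,x_{i_j})\ge3j\rho(s)$. Then $d(s,x_{i_j})<(3j+1)\rho(s)$. Hence these indices strictly increase, and
$$B_{i_j}\subset\{y:\ (3j-1)\rho(s)\le d(s,y)<(3j+2)\rho(s)\}.$$
These $T$ balls are thus disjoint and contained in $A_s$. Write $\ell=i_{T-1}$. Since $x_{\ell+1}\in B_\ell\subset A_s$, inequality (5) yields
$$\prod_{j=0}^{T-1}q_{i_j}\ge\prod_{i=0}^{\ell}q_i=\frac{\rho(x_{\ell+1})}{\rho(s)}\ge\frac12 .$$
By (8), the arithmetic-geometric mean inequality and the definition of $T$,
$$\int_{A_s}h\,d\mu\ge\lambda\sum_{j=0}^{T-1}q_{i_j}^p\ge\lambda T\,2^{-p/T}\ge2\lambda .$$
It follows that $\int_{A_s}h\,d\mu\le2(\int_{A_s}h\,d\mu-\lambda)$. With $c_s=s$, inequality (7) now follows from (6).

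*Step 5: the case $d(s,x_n)<3(T-1)\rho(s)$.* Let $t:=\rho(x_n)\le\rho(s)$ and $w:=2\lambda/t^p$. Then $B(x_n,2t)\subset A_s$ and $\mu(B_n)\ge w$, and $\rho\ge t$ on $B_n$. Split $\mu|_{A_s}$ into the nonnegative measures
$$\sigma:=\frac w{\mu(B_n)}\,\mu|_{B_n},\qquad\tau:=\mu|_{A_s}-\sigma,$$
and write $|\tau|$ for the mass of $\tau$. Set
$$U:=\int h\,d\sigma-\lambda,\qquad W:=\int h\,d\tau,\qquad\text{so that}\quad U+W=\int_{A_s}h\,d\mu-\lambda .$$
By (4), $h\ge t^p/2$ on $B_n$, and hence $U\ge0$. By (4) and (5), $h\ge2^{-p}t^p/2$ on $A_s$, and hence
$$t^p|\tau|/2\le2^pW.\tag{9}$$

Fix $x\in B_n$. For $y\in B_n$ we have $d(x,y)\le2t$, which implies $(t^p-d(x,y)^p)_+\le t^p-2^{-p}d(x,y)^p$. Since $B(x,t)\subset A_s$, we obtain
$$\int\big(t^p-d(x,y)^p\big)_+\,d\mu(y)\le t^pw-2^{-p}\int d(x,y)^p\,d\sigma(y)+t^p|\tau| .$$
Choose $c_s\in B_n$ to minimize $\int d(c_s,y)^p\,d\sigma(y)$, and call the minimum $I$. As $t^p/(4\lambda)=1/(2w)$, inequality (3) gives
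$$h(x)\ge\frac{t^p}2+\frac{2^{-p}I-t^p|\tau|}{2w}\qquad\text{for all }x\in B_n .$$
Integrating against $\sigma$, which has mass $w$, gives $U\ge2^{-p-1}I-t^p|\tau|/2$. By (9), we get $I\le2^{p+1}U+2\cdot4^pW$. Applying (6) to the part $\tau$, we conclude that
$$\int_{A_s}d(x,S)^p\,d\mu\le I+2(9T)^pW\le M(U+W).$$
This is (7). ∎

**Lemma 2.** *Let $\mu\in\mathcal P_p(\mathcal X)$, let $z$ be a $\mu$-kernel, and let $\lambda>0$. There is $m\ge1$ such that $E_m/M+\lambda m\le\operatorname{cost}(z)+\lambda\|z\|^2$.*

*Proof.* We may assume that the right-hand side is finite. Let $(X,X')$ have law $z\cdot(\mu\otimes\mu)$. Then $X\sim\mu$, and $X'$ also has a finite $p$-th moment because $\operatorname{cost}(z)<\infty$.

Let $Q_n$ map each point to a nearest one among the first $n$ terms of a dense sequence, breaking ties by index. By dominated convergence, $d(X,Q_nX)$ and $d(X',Q_nX')$ tend to $0$ in $L^p$. Let $\mu_n$ be the law of $Q_nX$. The density $z_n$ of $(Q_nX,Q_nX')$ with respect to $\mu_n\otimes\mu_n$ is obtained by averaging $z$ over products of cells. Thus $z_n$ is a $\mu_n$-kernel, $\|z_n\|^2\le\|z\|^2$ by Jensen's inequality, and $\operatorname{cost}(z_n)\to\operatorname{cost}(z)$.

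Lemma 1 applied to $(\mu_n,z_n)$ gives sets $S_n$ of bounded cardinality. Pass to a subsequence on which $|S_n|=m$. Then
$$e_{m,p}(\mu)\le\|d(Q_nX,S_n)\|_p+\|d(X,Q_nX)\|_p ,$$
and letting $n\to\infty$ in the inequality of Lemma 1 proves the claim. ∎

The next lemma is the bipoint rounding of Jain and Vazirani (2001), written for a general exponent.

**Lemma 3.** *Let $1\le m_1<k<m_2$, and write $k=am_1+bm_2$ with $a+b=1$. Then $E_k\le3^p(aE_{m_1}+bE_{m_2})$.*

*Proof.* Take lists $S_1,S_2$ of $m_1$ and $m_2$ centers, with repetitions allowed. For each entry of $S_1$, mark a nearest entry of $S_2$. Mark further entries until exactly $m_1$ are marked.

Form a random set $S$ as follows. Take $S_1$ with probability $a$, and the marked entries with probability $b$. Independently, add $k-m_1$ of the $m_2-m_1$ unmarked entries, chosen uniformly. Then $|S|\le k$, and each unmarked entry is selected with probability $b$.

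Fix $x$, let $d_i=d(x,S_i)$, and fix an entry of $S_2$ nearest to $x$. By the triangle inequality, some marked entry is within $2d_1+d_2$ of $x$. If the fixed entry is marked, then $\mathbb E\,d(x,S)^p\le ad_1^p+bd_2^p$. Otherwise,
$$\mathbb E\,d(x,S)^p\le bd_2^p+a^2d_1^p+ab(2d_1+d_2)^p\le(1+2\cdot3^{p-1})(ad_1^p+bd_2^p),$$
where we used $(2d_1+d_2)^p\le3^{p-1}(2d_1^p+d_2^p)$. Since $1+2\cdot3^{p-1}\le3^p$, the claim follows by integrating in $x$ and taking the infimum over $S_1,S_2$. ∎

*Proof of Proposition 1.* Put $v:=E_k/3^p>0$ and
$$\Lambda:=\sup_{m>k}\frac{v-E_m}{m-k}.$$
Since $E_m\to0$, we have $0<\Lambda\le v$. For $m_1<k<m_2$, Lemma 3 rearranges to
$$\frac{v-E_{m_2}}{m_2-k}\le\frac{E_{m_1}-v}{k-m_1}.$$
Together with $v\le E_k$, this shows that $v\le E_m+\Lambda(m-k)$ for every $m\ge1$.

Set $\lambda:=\Lambda/M$. Given $z$, take $m$ from Lemma 2. Then
$$v\le M\big(E_m/M+\lambda m-\lambda k\big)\le M\big[\operatorname{cost}(z)+\lambda(\|z\|^2-k)\big].$$
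The result follows because $3^pM=4(27T)^p\le C_p^p$. ∎

### B.2 Proof of Proposition 2

Let $|S|\le k$, and let $V_j$ be the cells of positive mass in a Voronoi partition for $S$. Apply (2) with $V=V_j$ for $x\in V_j$, and integrate. This gives
$$\int r_\lambda^p\,d\mu-\lambda k\le\sum_j\frac1{\mu(V_j)}\iint_{V_j\times V_j}d(x,y)^p\,d\mu\,d\mu\le2^pc(S).$$
Hence $R_{k,p}\le2e_{k,p}$.

For the other inequality, assume $e_{k,p}>0$ and take $\lambda$ from Proposition 1. Consider the $\mu$-kernel
$$z(x,y):=\frac{\mathbf 1\{d(x,y)\le r_\lambda(x)\}}{\mu(B(x,r_\lambda(x)))}.$$
The equality case of (2) gives $\operatorname{cost}(z)+\lambda\|z\|^2=\int r_\lambda^p\,d\mu$. Therefore $e_{k,p}^p\le C_p^pR_{k,p}^p$. ∎

### B.3 Proof of Proposition 3 and Corollary 1

We start with Corollary 1. By data processing, $N(f(U);f(U'))\le k$. The density $z$ of this pair with respect to $\mu\otimes\mu$ is thus a $\mu$-kernel with $\|z\|^2\le k$. If $e_{k,p}(\mu)>0$, Proposition 1 gives the claim, and otherwise there is nothing to prove.

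For Proposition 3, letting $Y$ be a nearest center to $X$ and using (1) shows that $D_{k,p}\le e_{k,p}$.

Conversely, let $X\sim\mu$ and $N(X;Y)\le k$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. For finitely many labels, this is the self-coupling used by Scetbon and Cuturi (2022) to prove that debiased low-rank transport is nonnegative. We have $X'\sim\mu$, and $N(X;X')\le N(X;Y)\le k$ by data processing. Since $(X',Y)$ and $(X,Y)$ have the same law, Corollary 1 yields
$$e_{k,p}(\mu)\le C_p\|d(X,X')\|_p\le2C_p\|d(X,Y)\|_p .\qquad∎$$

### B.4 Proof of Proposition 4

*Upper bound.* Fix $\Delta>D_{k,p}(\mu)^p$ and a pair $(X,Y)$ with $X\sim\mu$, $N(X;Y)\le k$ and $\mathbb E\,d(X,Y)^p\le\Delta$. Let $z$ be its density with respect to $\mu\otimes P_Y$. Put $w(y):=\int z(x,y)^2\,d\mu(x)$, so that $\mathbb E\,w(Y)\le k$. We first show that
$$(E_j-\Delta)^{p+1}\le k\,(E_j-E_{j+1})\,(2pE_j)^p\qquad\text{whenever }E_j>\Delta.\tag{10}$$

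Let $|S|\le j$, and set
$$f:=d(\cdot,S),\qquad G:=c(S)-E_{j+1},\qquad V:=\big(f(X)^p-d(X,Y)^p\big)_+ .$$
For every $y$,
$$\int\big(f(x)^p-d(x,y)^p\big)_+\,d\mu(x)=c(S)-c(S\cup\{y\})\le G .$$
The Cauchy–Schwarz inequality therefore gives $\mathbb E[\sqrt V\mid Y]^2\le G\,w(Y)$.

As $f(X)\le d(X,Y)+f(Y)$, we also have $V\le p\,f(Y)f(X)^{p-1}$. Hence
$$V\le(\sqrt V)^{\frac2{p+1}}\,\big(p^pf(Y)^p\big)^{\frac1{p+1}}\,\big(f(X)^p\big)^{\frac{p-1}{p+1}},$$
where the last factor is $1$ if $p=1$. By Hölder's inequality conditionally on $Y$,
$$\mathbb E[V\mid Y]\le\big(G\,w(Y)\big)^{\frac1{p+1}}\big(p^pf(Y)^p\big)^{\frac1{p+1}}\,\mathbb E[f(X)^p\mid Y]^{\frac{p-1}{p+1}} .$$
A second application of Hölder's inequality gives
$$(\mathbb EV)^{p+1}\le Gk\,p^p\,\mathbb E[f(Y)^p]\,c(S)^{p-1}.$$
Now $\mathbb EV\ge c(S)-\Delta>0$, and $\|f(Y)\|_p\le c(S)^{1/p}+\Delta^{1/p}\le2c(S)^{1/p}$. Letting $c(S)$ tend to $E_j$ proves (10).

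Put $g_j:=E_j/\Delta-1$, which is nonincreasing in $j$, and suppose that $g_m>0$. For $j\ge k$, Proposition 3 gives $E_j/\Delta\le(2C_p)^p$. So for $k\le j<m$, inequality (10) implies $g_j^{p+1}\le kK_p^p(g_j-g_{j+1})$. By convexity of $u\mapsto u^{-p}$,
$$g_{j+1}^{-p}-g_j^{-p}\ge p\,g_j^{-p-1}(g_j-g_{j+1})\ge\frac1{kK_p^p}.$$
Since $g_k\le K_p$, summing over $j$ gives $g_m^{-p}\ge m/(kK_p^p)$. Thus $g_m\le K_p(k/m)^{1/p}$, which also holds trivially if $g_m\le0$. It remains to let $\Delta\downarrow D_{k,p}(\mu)^p$.

*Lower bound.* Put $q:=(k-1)/(2m)$ and $L:=q^{-1/p}\ge1$. Consider a graph with hubs $y_1,\dots,y_{2m}$ and two other kinds of vertices:

- $n$ common vertices, each joined to every hub by an edge of length $1$;
- $n$ leaves per hub, each joined to its hub by an edge of length $L$.

Let $\mathcal X$ be the vertex set with the shortest-path metric. Let $\mu$ spread mass $1-q$ uniformly over the common vertices and mass $q$ uniformly over the leaves.

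Define $Y$ by sending each common vertex to a uniformly random hub and each leaf to its own hub. By (1),
$$N(X;Y)=1-q+2mq\le k,$$
although $\sum_y\max_xP(y|x)=2m$. Hence $D_{k,p}^p\le1-q+qL^p=2-q$.

A set $S$ of at most $m$ vertices has mass at most $m/n$ and omits at least half of the hubs. A common vertex outside $S$ is at distance at least $1$ from $S$. A leaf outside $S$ is at distance at least $L$, and at least $L+1$ if its hub is omitted. Therefore
$$E_m\ge1-q+q\,\frac{L^p+(L+1)^p}2-\frac mn(L+1)^p\ge2-q+\frac p{2L}-\frac mn(L+1)^p .$$
For large $n$, this is at least $(2-q)(1+\frac1{4L})$. Finally, $k\ge2$ gives $1/L\ge(k/(4m))^{1/p}\ge\frac14(k/m)^{1/p}$. ∎

### B.5 Proof of Proposition 5

For large $p$, let $L$ be the largest even integer with $(2L)^{2L}\le2^p$, so that $L\sim p/(2\log_2p)$. Put $\theta:=1/(2L)$. Let $\mu$ give each $\ell\in\{0,\dots,L\}$ a mass $a_\ell$ proportional to $\theta^{2\ell}$. Then $a_\ell\ge\theta^{2L}/2\ge2^{-p-1}$.

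For any two centers, one of the points $0,L/2,L$ is at distance at least $L/4$ from both. Hence
$$e_{2,p}(\mu)\ge2^{-1-1/p}\,L/4\ge L/16 .$$

Applying (2) with singletons gives $r_\lambda(0)^p\le\lambda/a_0$, and $r_\lambda(\ell)^p\le1+\lambda/a_{\ell-1}$ for $\ell\ge1$. Thus
$$\int r_\lambda^p\,d\mu\le1+\lambda(1+L\theta^2)\le1+2\lambda ,$$
and $R_{2,p}(\mu)\le1$.

Finally, set $Y=0$ if $X=0$, and $Y=L-1$ if $X=L$. If $0<X<L$, set $Y=X$ with probability $\theta$ and $Y=X-1$ otherwise. Then $|X-Y|\le1$. In (1), the term $y=0$ is at most $1$. Each term $1\le y\le L-1$ is at most
$$\frac{\theta^2a_y+a_{y+1}}{\theta a_y}=2\theta=\frac1L .$$
Therefore $N(X;Y)\le2$ and $D_{2,p}(\mu)\le1$. ∎

### B.6 Proof of Proposition 6

Let $\alpha<2$. Take $\mu$ with $m$ atoms of mass $\eta$ and one atom of mass $1-m\eta$, so that $e_{m,p}(\mu)>0$. For $Y=X$, the divergence of order $\alpha$ is $\frac1{\alpha-1}\log\sum_x\mu(\{x\})^{2-\alpha}$, or the Shannon entropy of $\mu$ if $\alpha=1$. It tends to $0$ with $\eta$. Hence $D^{(\alpha)}_{2,p}(\mu)=0$ for small $\eta$.

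Let $\alpha>2$. Take $\mu=(1-\eta)\delta_0+\eta\delta_1$ with $\eta^{2-\alpha}>2^{\alpha-1}$, so that $e_{2,p}(\mu)=0$. Suppose that feasible pairs $(X,Y_n)$, with densities $z_n$, have distortion tending to $0$. The probability of $\{1\}\times(1/2,\infty)$ then tends to $\eta$ under the joint law, and to $\eta^2$ under the product of the marginals. Hölder's inequality on this set gives
$$\liminf_n\iint z_n^\alpha\,dP_X\,dP_{Y_n}\ge\frac{\eta^\alpha}{\eta^{2(\alpha-1)}}>2^{\alpha-1}.$$
This contradicts the requirement that the divergence be at most $\log2$. ∎

### B.7 Proof of Proposition 7 and Corollary 2

If the law of $(X,Y)$ is a mixture of at most $k$ products, then $X$ and $Y$ are conditionally independent given a label $J$ with at most $k$ values. By data processing and (1), $N(X;Y)\le N(X;J)\le k$. This proves the first inequality.

For the second, take any coupling $(X,Y)$ and any set $S$ with $|S|\le k$. Let $J\in S$ be a nearest center to $X$. Draw $X'$ from the law of $X$ given $J$, conditionally independently of $(X,Y)$. Then $(X',Y)$ is a coupling of $\mu$ and $\nu$ whose law is a mixture of at most $k$ products, and
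$$\|d(X',Y)\|_p\le\|d(X,Y)\|_p+2\|d(X,S)\|_p .$$
Taking infima proves the second inequality.

The third follows from $W_p\le\mathrm{QOT}_{k,p}$, from $D_{k,p}(\mu)\le\mathrm{QOT}_{k,p}(\mu,\nu)$, and from Proposition 3.

For Corollary 2, let $P$ be the probability matrix of $(X,Y)$, with positive marginals $a$ and $b$. The matrix $\widetilde P_{ij}:=P_{ij}/\sqrt{a_ib_j}$ has rank at most $k$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_{i,j}\widetilde P_{ij}u_iv_j\Big|^2\le\Big(\sum_{i,j}\frac{P_{ij}u_i^2}{a_i}\Big)\Big(\sum_{i,j}\frac{P_{ij}v_j^2}{b_j}\Big)=\Big(\sum_iu_i^2\Big)\Big(\sum_jv_j^2\Big),$$
so all its singular values are at most $1$. Thus $N(X;Y)=\sum_{i,j}\widetilde P_{ij}^2\le k$, and Proposition 7 applies. ∎
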